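\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage{hyperref}
\newcommand{\ite}[3]{(#1\mathbin{?}#2:#3)}

\begin{document}
\title{Inclusion over finitely many values -- complete systems and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inclusion over finitely many values}
\institute{}
\maketitle

\begin{abstract}
We study the implication problem for inclusion dependencies with repetitions and constants over a fixed set of $d\geq 2$ values. We show that the systems recently proposed for the Boolean case are incomplete, and give a complete natural deduction system for every $d$, using constants for all values. We then determine how the problem depends on a bound $n$ on the arity of the conclusion, for assumptions of any arity. With $m$ constants, the usual rules are complete exactly when $n+\max(1,m)\leq d$. A complete $k$-ary system exists for some $k$ exactly when $n<d$. The decision problem is in P if $n<\max(d,3)$, and otherwise it is EXPTIME-complete, even without repetitions and constants. Finally, if atoms may contain conditional terms, or propositional or modal formulas in the Boolean case, we obtain a complete $2$-ary system of four rules, one of which replaces equivalent terms. The results are stated in team semantics.
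\end{abstract}

\section{Introduction}

When the supply of values is unlimited, implication between inclusion dependencies is well understood. Casanova, Fagin and Papadimitriou \cite{cfp} axiomatized it and proved it PSPACE-complete, and Mitchell \cite{mitchell} gave rules that also cover repeated attributes. In propositional team logics, as in tables whose columns have a finite type, the number of values is fixed. This paper concerns the implication problem under that restriction. We use the terminology of team semantics \cite{galliani}, in which a table is a team and an inclusion dependency is an atom $x\subseteq y$.

The Boolean case was taken up by H\"aggblom \cite{hag}. It is stated there that the usual rules stay complete over two values, that three further rules give a complete system for atoms with the constants $\top$ and $\bot$, that the decision problem stays PSPACE-complete, and that atoms with constants have no $k$-ary axiomatization. The last statement is true, and we strengthen it. The two Boolean completeness statements are false, and the PSPACE bound fails for Boolean entailment unless PSPACE${}={}$EXPTIME.

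A small example shows what is missed. Let a team record the positions of three switches $x_1,x_2,z$, and let the columns $y_1y_2$ list the approved settings for a pair of switches. Suppose that the pairs $x_2x_1$, $x_1z$ and $zx_2$ are always in an approved setting.
\begin{enumerate}[align=left]
\item[\textbf{With two positions:}] Two of the three switches always agree, so $x_1x_2$ has the same setting as one of the three pairs. Hence $x_1x_2\subseteq y_1y_2$.
\item[\textbf{With three positions:}] The switches can all differ, and $x_1x_2\subseteq y_1y_2$ can fail. Rules that are sound for every domain therefore cannot derive it.
\end{enumerate}

We treat every finite domain. Fix $d\geq2$ values, a set $C$ of values that are named by constants, and a bound $n\geq1$ on the arity of the conclusion. The assumptions may have any arity. We prove the following.
\begin{enumerate}[label=(\alph*)]
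\item The usual rules, with the two basic rules for constants, are complete if and only if $n+\max(1,|C|)\leq d$ (Theorem~\ref{thm:small} and Corollary~\ref{cor:sharp}).
\item Two further rules, which discharge assumptions and use constants for all values, give a system that is complete for every $n$ (Theorem~\ref{thm:nd}).
\item The decision problem is in P if $n<\max(d,3)$ and EXPTIME-complete otherwise (Theorem~\ref{thm:cx}).
\item There is a complete $k$-ary system for some $k$ if and only if $n<d$ (Theorems~\ref{thm:small} and~\ref{thm:kary}).
\end{enumerate}
The negative parts of (c) and (d) need neither repetitions nor constants. In particular, $k$-ary axiomatizability fails already for binary Boolean atoms, whereas the argument in \cite{hag} uses constants and atoms whose arity grows with $k$. We also show that a $2$-ary system exists once atoms may contain conditional terms. This covers the atoms with propositional or modal formulas as entries, whose axiomatization and complexity are proposed for future study in \cite{hag}.

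The closest results concern richer languages. Conditional inclusion dependencies, which can select rows by patterns of constants, are finitely axiomatizable, and their implication problem is EXPTIME-complete in the presence of finite domains \cite{bfm,mfb}. Our conditional terms play a part similar to those patterns. Satisfiability in propositional inclusion logic is EXPTIME-complete \cite{hkmv}, and NP-complete for bounded arity \cite{mv}. The reduction in \cite{hkmv} describes a circuit by a propositional formula and links its inputs by inclusion atoms. We use the same plan, but must do without the formula. Propositional and modal inclusion logic are axiomatized in \cite{yang,ahy} by systems that rely on the connectives of these logics. Our derivations consist of atoms only. A different variation of the semantics, by monoid annotations, is studied in \cite{hiv}.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:free} gives the counterexample. Section~\ref{sec:small} treats conclusions of arity below $d$. Section~\ref{sec:all} treats arbitrary conclusions, including complexity and $k$-ary systems. Section~\ref{sec:ext} turns to extended atoms, and Section~\ref{sec:conc} concludes.

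\section{Preliminaries}\label{sec:prel}

Fix $M=\{0,\dots,d-1\}$ with $d\geq2$, a set $C\subseteq M$ of \emph{constants}, and a countably infinite set of variables. A \emph{term} is a variable or a constant. An \emph{assignment} $s$ maps terms to $M$ and satisfies $s(b)=b$ for $b\in C$. A \emph{team} is a set of assignments. The Boolean constants $\bot,\top$ are the case $C=M=\{0,1\}$.

We write $x,y,u,v,w$ for finite sequences of terms, $x_i$ for the $i$th entry of $x$, $|x|$ for its length and $V(x)$ for its set of variables. The sequence $x[i\mapsto p,\,j\mapsto q]$ is $x$ with $p$ in position $i$ and $q$ in position $j$, and similarly for other numbers of replacements. The letters $a,c$ denote tuples of values.

An \emph{atom} is an expression $x\subseteq y$ with $|x|=|y|$, and this length is its \emph{arity}. It is \emph{repetition-free} if no term occurs twice on the same side. With $T[x]=\{s(x)\mid s\in T\}$, the semantics is
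\[T\models x\subseteq y\quad\text{iff}\quad T[x]\subseteq T[y].\]
We write $\Sigma\models x\subseteq y$ if every team over $M$ that satisfies $\Sigma$ satisfies $x\subseteq y$. This relation does not change when $C$ is enlarged. Sets of atoms may be infinite, except in decision problems.

A \emph{$k$-ary system} is a set of inferences, each having at most $k$ atoms as premises and an atom entailed by them as conclusion. Such a system does not discharge assumptions.

\section{Repetition-free inclusion}\label{sec:free}

We recall the rules from \cite{cfp,mitchell,yang}, with the labels used in \cite{hag}. The permutation, projection and duplication rules $I3$--$I5$ are merged into one rule $S$.

\begin{definition}\label{def:basic}
The \emph{basic rules} are the following, where $t,t',r$ are terms. Derivability by these rules is written $\vdash_0$.
\begin{enumerate}[align=left]
\item[$(I1)$] $x\subseteq x$.
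\item[$(I2)$] If $x\subseteq w$ and $w\subseteq y$, then $x\subseteq y$.
\item[$(S)$] If $x\subseteq y$, then $x_{i_1}\dots x_{i_m}\subseteq y_{i_1}\dots y_{i_m}$, for any positions $i_1,\dots,i_m$.
\item[$(I6)$] If $tt'\subseteq rr$ and $w\subseteq vt'$, then $w\subseteq vt$.
\item[$(B1)$] If $b\subseteq b'$ for distinct constants $b,b'$, then $x\subseteq y$.
\item[$(B2)$] If $x\subseteq y$, then $xb\subseteq yb$, for any constant $b$.
\end{enumerate}
\end{definition}

These rules are sound over every set of values containing $C$. The Boolean system of \cite{hag} adds a schema $B3$, which is sound over two values. Each of its instances infers an atom $p\subseteq q$ from a nonempty set of atoms $r\subseteq q$ with $r_i\in\{p_i,\top,\bot\}$ for all $i$. We need no other information about $B3$.

\begin{proposition}[Incompleteness]\label{prop:inc}
Let $d=2$ and
\[\Sigma=\{x_2x_1\subseteq y_1y_2,\ x_1z\subseteq y_1y_2,\ zx_2\subseteq y_1y_2\}.\]
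Then $\Sigma\models x_1x_2\subseteq y_1y_2$, but this atom is not derivable from $\Sigma$ by the basic rules and $B3$.
\end{proposition}
\begin{proof}
Every Boolean assignment satisfies $x_1=x_2$, $z=x_2$ or $z=x_1$. It then gives $x_1x_2$ the value of $x_2x_1$, $x_1z$ or $zx_2$, respectively. This proves the entailment.

Every atom derivable from $\Sigma$ holds in both singleton teams that give all variables the same Boolean value. So if it has a constant in some position on one side, it has the same constant in that position on the other side. Consider an application of $B3$ with a premise $r\subseteq q$ and conclusion $p\subseteq q$. If $r_i$ is a constant, then $r_i=q_i=p_i$. Hence $r=p$, and the application can be removed. The remaining rules are sound over three values, where the team in Table~\ref{tab} is a counterexample.
\qed\end{proof}

\begin{table}[ht]
\centering
\caption{A three-valued team satisfying the set $\Sigma$ of Proposition~\ref{prop:inc} but not $x_1x_2\subseteq y_1y_2$.}\label{tab}
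$\begin{array}{ccccc}
\toprule
x_1&x_2&z&y_1&y_2\\
\midrule
0&1&2&1&0\\
0&1&2&0&2\\
0&1&2&2&1\\
\bottomrule
\end{array}$
\end{table}

This refutes Theorem~5 of \cite{hag} and the Boolean reading of its Theorem~2. The team built in the proof of the latter omits all assignments with $x_2x_1=00$. It therefore loses the value $00$ of $x_1x_2$, which was meant to witness the failure of the conclusion. Completeness over an unlimited supply of values is not affected.

\section{Conclusions of small arity}\label{sec:small}

If $|x|<d$, then every value of $x$ leaves some element of $M$ unused. We use that element to fill unconstrained columns, as in the completeness proof of \cite{cfp}. One further rule is needed when there are many constants.

\begin{definition}
A set $A$ of sequences with entries in $V(x)\cup C$ \emph{covers} $x$ if for every assignment $s$ there is $w\in A$ with $s(w)=s(x)$.
\begin{enumerate}[align=left]
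\item[$(B4)$] If $A$ covers $x$ and $w\subseteq y$ for all $w\in A$, then $x\subseteq y$.
\end{enumerate}
\end{definition}

The rule is clearly sound. One member of $A$ for each value of $x$ is enough, so we only admit instances with at most $d^{|x|}$ premises.

Fix $\Sigma$ and an atom $x\subseteq y$ of arity $m$. By $B2$ and $S$, we may assume that a list of all constants has been appended to both sides of each atom in $\Sigma$. Let $\sim$ be the least equivalence relation on terms such that
\[u\subseteq v\in\Sigma\text{ and }v_i\sim v_j\quad\text{imply}\quad u_i\sim u_j,\]
and extend it entrywise to sequences. Let $D$ be the least set of sequences of length $m$ that contains $y$, is closed under $\sim$, and is such that
\[u\subseteq v\in\Sigma\text{ and }v_{i_1}\dots v_{i_m}\in D\quad\text{imply}\quad u_{i_1}\dots u_{i_m}\in D.\]

\begin{lemma}\label{lem:D}
If $w\sim w'$, then $\Sigma\vdash_0 w\subseteq w'$. If $w\in D$, then $\Sigma\vdash_0 w\subseteq y$.
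\end{lemma}
\begin{proof}
Write $t\equiv t'$ if $\Sigma\vdash_0 tt'\subseteq rr$ for some term $r$. This relation is reflexive by $I1$ and symmetric by $S$. If $w'$ arises from $w$ by replacing one entry with a $\equiv$-related term, then $\Sigma\vdash_0w\subseteq w'$ by $I1$, $I6$ and $S$. By $I2$, the same holds when several entries are replaced. In particular, $t\equiv t'\equiv t''$ gives $\Sigma\vdash_0tt''\subseteq t't'$, so $\equiv$ is transitive. By $S$ and $I2$, it has the closure property that defines $\sim$. Thus $\sim$ is contained in $\equiv$, which gives the first claim. The second follows by induction on the definition of $D$, using $I1$, $I2$ and $S$.
\qed\end{proof}

Say that an assignment \emph{respects} $\sim$ if it is constant on each class.

\begin{lemma}\label{lem:fill}
Suppose that some $e\in M$ does not occur in $a\in M^m$. Then
\[T_a=\{s\mid s\text{ respects $\sim$, and }s(w)\neq a\text{ for all }w\in D\}\]
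satisfies $\Sigma$.
\end{lemma}
\begin{proof}
Let $s\in T_a$ and $u\subseteq v\in\Sigma$. Put $s'(t)=s(u_i)$ if $t\sim v_i$, and $s'(t)=e$ if $t$ is related to no entry of $v$. This is well defined, since $v_i\sim v_j$ implies $s(u_i)=s(u_j)$. Each constant receives its own value, since it occupies the same position in $u$ and $v$. So $s'$ is an assignment that respects $\sim$, and $s'(v)=s(u)$.

Suppose that $s'(w)=a$ for some $w\in D$. No entry of $w$ has the value $e$, so $w\sim v_{i_1}\dots v_{i_m}$ for some positions. Then $u_{i_1}\dots u_{i_m}$ belongs to $D$ and has the value $a$ under $s$, a contradiction. Hence $s'\in T_a$.
\qed\end{proof}

\begin{theorem}[Completeness for small arity]\label{thm:small}
Let $\Sigma\models x\subseteq y$ with $|x|=m<d$. Then $x\subseteq y$ is derivable from $\Sigma$ by the basic rules and at most one application of $B4$, which has at most $d^m$ premises. If also $m+|C|\leq d$, then $\Sigma\vdash_0x\subseteq y$.
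\end{theorem}
\begin{proof}
If two distinct constants are related by $\sim$, apply Lemma~\ref{lem:D} and $B1$. Otherwise choose a representative of each class, taking the constant if there is one, and let $\bar x$ be $x$ with each entry replaced by its representative. Put $X=V(\bar x)\cup C$ and $A=D\cap X^m$. We show that $A$ covers $\bar x$.

Let $s$ be an assignment and $a=s(\bar x)$. Since $m<d$, some $e\in M$ does not occur in $a$. Let $s_0$ be the assignment that respects $\sim$, agrees with $s$ on $X$, and has the value $e$ on every class disjoint from $X$. Then $s_0(x)=a$. By Lemma~\ref{lem:fill}, $T_a\models x\subseteq y$, while $a\notin T_a[y]$. Hence $s_0\notin T_a$, that is, $s_0(w)=a$ for some $w\in D$. The class of each entry of $w$ meets $X$, so $w\sim w'$ for some $w'\in A$. Then $s(w')=s_0(w')=a$, as required.

Now Lemma~\ref{lem:D} and $B4$ give $\bar x\subseteq y$, and Lemma~\ref{lem:D} and $I2$ give $x\subseteq y$. If $m+|C|\leq d$, some assignment $s$ is injective on $X$. A sequence $w\in A$ with $s(w)=s(\bar x)$ must then be $\bar x$ itself, so $B4$ is not needed.
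\qed\end{proof}

\begin{corollary}\label{cor:sharp}
The basic rules are complete for conclusions of arity at most $n$ if and only if $n+\max(1,|C|)\leq d$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:small}. If $C=\emptyset$, necessity follows from Theorem~\ref{thm:kary} below, as the basic rules are $2$-ary. Suppose that $C\neq\emptyset$ and $m:=d-|C|+1\leq n$. Let $x,y$ be disjoint sequences of $m$ distinct variables. Let $A$ consist of the sequences obtained from $x$ by swapping two entries or by replacing one entry with a constant. Every value of $x$ has a repeated entry or an entry in $C$. So $A$ covers $x$, and $\{w\subseteq y\mid w\in A\}\models x\subseteq y$.

Now add a value to $M$, and let $a$ list the $m$ values outside $C$. The team of all assignments with $s(x)=a$ and $s(y)\neq a$ satisfies the assumptions but not the conclusion. The basic rules are sound over the larger domain, so they do not derive $x\subseteq y$.
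\qed\end{proof}

\section{Conclusions of arbitrary arity}\label{sec:all}

The following system uses constants for all values. It also serves the languages with fewer constants, with the remaining ones as auxiliary symbols. The rule $D1$ reduces an atom to atoms with constant left-hand sides, a reduction also used in \cite{yang}.

\begin{definition}
Let $C=M$. Derivability $\vdash$ is given by natural deduction with the basic rules and the following two, where $t$ is a term and $\sigma$ is an atom.
\begin{enumerate}[align=left]
\item[$(D1)$] If $\Sigma,\,a\subseteq x\vdash a\subseteq y$ for every $a\in M^{|x|}$, then $\Sigma\vdash x\subseteq y$.
\item[$(D2)$] If $\Sigma\vdash c\subseteq u$, and $\Sigma,\,cb\subseteq ut\vdash\sigma$ for every $b\in M$, then $\Sigma\vdash\sigma$.
\end{enumerate}
\end{definition}

Both rules are sound. Indeed, the empty team satisfies every atom, and a nonempty team $T$ satisfies $c\subseteq u$ exactly when $c\in T[u]$.

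\begin{theorem}[Completeness]\label{thm:nd}
For every set $\Sigma\cup\{x\subseteq y\}$ of atoms with repetitions and constants, $\Sigma\models x\subseteq y$ implies $\Sigma\vdash x\subseteq y$.
\end{theorem}
\begin{proof}
Suppose that $\Sigma\not\vdash x\subseteq y$. By $D1$, there is $a$ with $\Sigma,\,a\subseteq x\not\vdash a\subseteq y$. Derivations are finite, so $\Sigma\cup\{a\subseteq x\}$ extends to a maximal set $\Gamma$ with $\Gamma\not\vdash a\subseteq y$. By maximality, $\Gamma$ is closed under derivability. By $D2$ and maximality, whenever $c\subseteq u\in\Gamma$ and $t$ is a term, there is $b$ with $cb\subseteq ut\in\Gamma$.

Let $T$ consist of the assignments $s$ such that $s(u)\subseteq u\in\Gamma$ for every sequence $u$. We claim that
\[c\in T[u]\quad\text{iff}\quad c\subseteq u\in\Gamma.\]
The direction from left to right is immediate. Conversely, let $c\subseteq u\in\Gamma$, and enumerate all terms as $t_1,t_2,\dots$. Choose $b_1,b_2,\dots$ successively so that $cb_1\dots b_j\subseteq ut_1\dots t_j\in\Gamma$ for every $j$. By $B1$, the set $\Gamma$ contains no atom $b\subseteq b'$ with distinct constants $b,b'$. It contains no atom $b'b\subseteq tt$ with $b\neq b'$ either, since $I1$ and $I6$ would give $b\subseteq b'$. By $S$, it follows that $s(t_j):=b_j$ defines an assignment with $s(u)=c$, and that $s\in T$. This proves the claim.

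The claim and $I2$ show that $T\models\Sigma$. The claim also gives $a\in T[x]\setminus T[y]$.
\qed\end{proof}

We turn to complexity. A \emph{Horn system} $(H,\Delta)$ consists of a finite set $H$ of clauses and a finite set $\Delta$ of repetition-free atoms without constants, over Boolean variables. Each clause has the form $\neg p\vee\neg q\vee r$ with distinct variables, where one or two of the literals may be absent. A \emph{model} is a nonempty Boolean team that satisfies $\Delta$ and whose assignments all satisfy $H$.

The next lemma adapts the reduction of \cite{hkmv}. To obtain Horn clauses, we use two variables per gate, as is usual for monotone circuits \cite{gold}.

\begin{lemma}\label{lem:horn}
Deciding whether a Horn system has no model is EXPTIME-hard.
\end{lemma}
\begin{proof}
Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space \cite{cks}. We may assume that each configuration has two successors, and that a halting configuration is its own successor. From an input we compute, in polynomial time, the code $c_0\in\{0,1\}^\ell$ of the initial configuration and a circuit. On $c\in\{0,1\}^\ell$, the circuit outputs the successors $f_1(c),f_2(c)$ and two bits $\mathit{acc}(c),\mathit{ex}(c)$, which tell whether the state is accepting or existential. Let $W$ be the least set that contains $c$ whenever
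\begin{enumerate}[label=$\bullet$]
\item $\mathit{acc}(c)=1$, or
\item $f_1(c),f_2(c)\in W$, or
\item $\mathit{ex}(c)=1$ and $f_i(c)\in W$ for some $i$.
\end{enumerate}
The input is accepted exactly when $c_0\in W$. We use AND and NOT gates. By inserting double negations, we make the output gates pairwise distinct and the two predecessors of each AND gate distinct.

Take variables $g^0,g^1$ for each gate $g$, and variables $o,o_0,o_1,o_2$. Let $I$ list the pairs $g^0g^1$ for the input gates, and let $F_i$ list those for the output gates of $f_i$. Let $F_0$ be a sequence of $2\ell$ new variables. For a bit string $c$, obtain $\hat c$ by replacing $0$ with $10$ and $1$ with $01$. The set $H$ contains the following clauses, for all bits $b,b'$:
\begin{enumerate}[label=$\bullet$]
\item $h^b\to g^{1-b}$ for a NOT gate $g$ with predecessor $h$;
\item $h_1^b\wedge h_2^{b'}\to g^{\min(b,b')}$ for an AND gate $g$ with predecessors $h_1,h_2$;
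\item $\mathit{acc}^1\to o$, \ $o_1\wedge o_2\to o$, \ and $\mathit{ex}^1\wedge o_i\to o$ for $i=1,2$;
\item $\neg o_0$, and unit clauses stating that $F_0=\hat c_0$.
\end{enumerate}
Let $\Delta=\{F_io_i\subseteq Io\mid i=0,1,2\}$.

Suppose that $c_0\notin W$. For each $c$, define $s_c$ as follows. It makes $g^b$ true iff $g$ has the value $b$ on input $c$. It makes $o$ true iff $c\in W$, and $o_i$ true iff $f_i(c)\in W$, for $i=1,2$. It gives $F_0o_0$ the value $\hat c_00$. Each $s_c$ satisfies $H$. Moreover, $s_c(F_io_i)=s_{f_i(c)}(Io)$ for $i=1,2$, and $s_c(F_0o_0)=s_{c_0}(Io)$. So these assignments form a model.

Conversely, let $T$ be a model. By induction on the stage at which $c$ enters $W$, we show that every $s\in T$ with $s(I)\geq\hat c$ coordinatewise has $s(o)=1$. The gate clauses give $s(g^b)=1$ whenever $g$ has the value $b$ on input $c$. In particular, $s(F_i)\geq\widehat{f_i(c)}$ for $i=1,2$. There is $s'\in T$ with $s'(Io)=s(F_io_i)$. So if $f_i(c)$ entered $W$ before $c$, then $s(o_i)=s'(o)=1$. The clause that corresponds to the reason for $c\in W$ now gives $s(o)=1$. Since $T$ is nonempty and satisfies $F_0o_0\subseteq Io$, it contains an assignment with $s(Io)=\hat c_00$. Hence $c_0\notin W$.
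\qed\end{proof}

A counterexample to $x\subseteq y$ provides a tuple that is missing from $y$. We use this one missing tuple to express all the clauses.

\begin{lemma}\label{lem:enc}
From a Horn system one can compute in polynomial time a set $\Sigma\cup\{x\subseteq y\}$ of repetition-free atoms without constants, with $|x|=\max(d,3)$, such that $\Sigma\not\models x\subseteq y$ if and only if the system has a model.
\end{lemma}
\begin{proof}
Let $(H,\Delta)$ have the set of variables $P$. Put $a=(1,1,0)$ if $d=2$, and $a=(1,2,0,3,\dots,d-1)$ if $d\geq3$. Let $x,y$ be disjoint sequences of $|a|$ distinct new variables. For $p\in P$, let $p'$ be $p$ itself if $d=2$, and a new variable if $d\geq3$. The set $\Sigma$ contains $ux\subseteq vx$ for each $u\subseteq v\in\Delta$, and $w\subseteq y$ for the following sequences $w$:
\begin{enumerate}[label=(\arabic*)]
\item $x[i\mapsto x_j,\,j\mapsto x_i]$, whenever $a_i\neq a_j$;
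\item $x[1\mapsto p,\,2\mapsto q',\,3\mapsto r]$ for each clause $\neg p\vee\neg q\vee r$ in $H$, omitting the replacements for absent literals;
\item only if $d\geq3$, for each $p\in P$: $x[i\mapsto p]$ for $i\notin\{1,3\}$, $x[i\mapsto p']$ for $i\notin\{2,3\}$, and $x[1\mapsto p,\,3\mapsto p']$.
\end{enumerate}

Suppose that $T\models\Sigma$ and $c\in T[x]\setminus T[y]$. By (1), $c_i\neq c_j$ whenever $a_i\neq a_j$. So some permutation of $M$ maps $c$ to $a$. The atoms have no constants, so we may assume that $c=a$. The team $T'=\{s\in T\mid s(x)=a\}$ is nonempty, and it satisfies $\Delta$ because of the atoms $ux\subseteq vx$. Let $s\in T'$. No sequence in (2) or (3) has the value $a$ under $s$. If $d\geq3$, then (3) gives $s(p)\in\{0,1\}$ and $s(p')\in\{0,2\}$, and shows that $s(p)=1$ implies $s(p')=2$. Thus, for every $d$, $s(q)=1$ implies $s(q')=a_2$. If $s$ falsified a clause, its sequence in (2) would have the value $a$. Hence $T'$, restricted to $P$, is a model.

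Conversely, take a model. Extend each of its assignments by $s(x)=a$ and, if $d\geq3$, by $s(p')=2s(p)$. Let $y$ take all values other than $a$. No sequence in (1)--(3) takes the value $a$. The atoms $ux\subseteq vx$ hold because $x$ is constant. So the resulting team satisfies $\Sigma$ but not $x\subseteq y$.
\qed\end{proof}

\begin{theorem}[Complexity]\label{thm:cx}
Fix $d\geq2$, $C\subseteq M$ and $n\geq1$. Consider the problem of deciding $\Sigma\models x\subseteq y$ for finite $\Sigma$ and $|x|\leq n$.
\begin{enumerate}[label=(\roman*),align=left]
\item The problem is in P if $n<\max(d,3)$, and EXPTIME-complete otherwise. It is also EXPTIME-complete when $|x|$ is unbounded.
\item If the atoms in $\Sigma$ also have arity at most $n$, the problem is in P when $n<d$ or when $d=2$ and $n\leq3$. Otherwise it is co-NP-complete.
\end{enumerate}
All lower bounds hold for repetition-free atoms without constants.
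\end{theorem}
\begin{proof}
We consider only the variables that occur in the input.

(i) Hardness follows from Lemmas~\ref{lem:horn} and~\ref{lem:enc}. For the upper bound we use the standard computation of a maximal subteam, cf.~\cite{hh}. For $a\in M^{|x|}$, let
\[T_0=\{s\mid s(y)\neq a\},\qquad T_{i+1}=\{s\in T_0\mid s(u)\in T_i[v]\text{ for all }u\subseteq v\in\Sigma\}.\]
This sequence decreases, and its limit is the largest team that satisfies $\Sigma$ and omits the value $a$ of $y$. The entailment holds iff for every $a$, the limit also omits the value $a$ of $x$. This can be checked in exponential time.

Let $n<d$. The relation $\sim$ and the set $D$ of Section~\ref{sec:small} can be computed in polynomial time, since $n$ is fixed. By soundness and the proof of Theorem~\ref{thm:small}, the entailment holds iff $\sim$ relates distinct constants or $A$ covers $\bar x$. This requires checking at most $d^n$ values.

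It remains to treat $d=n=2$. Here $T_0$ is defined by a 2-CNF formula. If $T_i$ is so defined, then so is each relation $T_i[v]$, because eliminating variables by resolution preserves 2-CNF. Hence $T_i[v]$ is determined by its projections to pairs of coordinates. So $T_{i+1}$ is defined by $y\neq a$ and the conditions $u_ju_l\in T_i[v_jv_l]$. This is again a 2-CNF formula, of quadratic size, and it can be computed with a 2-SAT algorithm. The relations $T_i[v_jv_l]$ only shrink, so the limit is reached after polynomially many rounds.

(ii) Only the case $d=2$, $n=3$ of the polynomial bound is not covered by (i). By symmetry between $0$ and $1$, assume that $a$ contains at most one $0$. Then $y\neq a$ is a Horn clause. We use the fact that a Boolean relation is definable by Horn clauses iff it is closed under coordinatewise minimum, see \cite{schaefer}. If $T_i$ is Horn definable, then so is each $T_i[v]$. These relations have arity at most $3$ and can be computed by Horn satisfiability tests. So $T_{i+1}$ has a Horn definition of linear size, and again there are polynomially many rounds.

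For membership in co-NP, let $T$ be a counterexample. Keep one assignment that witnesses the failure of $x\subseteq y$. For each $u\subseteq v\in\Sigma$ and each $c\in T[v]$, keep one assignment with $s(v)=c$. This leaves a counterexample with at most $1+d^n|\Sigma|$ assignments.

For hardness, note that satisfiability is NP-hard for sets consisting of clauses as in a Horn system and clauses $p\vee q$. Indeed, $p\vee\bar p$ and $\neg p\vee\neg\bar p$ define a variable $\bar p$ as the negation of $p$, and then any clause on three distinct variables can be written in Horn form. Apply the construction of Lemma~\ref{lem:enc} with $\Delta=\emptyset$, and treat each clause $p\vee q$ as follows. If $d=2$ and $n\geq4$, use $a=(1,1,0,0)$ throughout, and add $x_1x_2pq\subseteq y$. If $n\geq d\geq3$, take a new variable $h$, and add $w\subseteq y$ for the sequences
\[x[i\mapsto h]\ \ (i\geq3),\qquad x[1\mapsto h,\,3\mapsto p],\qquad x[2\mapsto h,\,3\mapsto q].\]
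When $s(x)=a$, some choice of $s(h)$ makes all of these differ from $a$ iff $s(p)\neq0$ or $s(q)\neq0$. The rest of the proof of Lemma~\ref{lem:enc} is unchanged.
\qed\end{proof}

\subsection{No $k$-ary axiomatization}

By Theorem~\ref{thm:small}, conclusions of arity at most $n<d$ have a complete $d^n$-ary system. We show that no bound on the number of premises suffices at arity $d$. As in \cite{cfp}, we find a set of atoms that is closed under $k$-ary inferences but not under entailment.

\begin{theorem}\label{thm:kary}
For every $k\geq1$, there is a finite set $\Sigma\cup\{x\subseteq y\}$ of repetition-free atoms of arity $d$ without constants, such that $\Sigma\models x\subseteq y$ but no $k$-ary system derives $x\subseteq y$ from $\Sigma$. This holds even if derivations may contain atoms of any arity, with repetitions, constants and further variables.
\end{theorem}
\begin{proof}
Take distinct variables $x_1,\dots,x_d,y_1,\dots,y_d,z_1,\dots,z_{k+1}$, and put $z_0=x_1$. Let $W$ consist of
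\begin{enumerate}[label=$\bullet$]
\item the permutations of $x$ other than $x$;
\item the sequences $x[1\mapsto z_j,\,i\mapsto z_{j+1}]$ for $0\leq j\leq k$ and $2\leq i\leq d$, which we say have \emph{level} $j$;
\item the sequence $x[1\mapsto z_{k+1}]$.
\end{enumerate}
Let $\Sigma=\{w\subseteq y\mid w\in W\}$. Apart from the permutations of $x$, no two members of $W\cup\{y\}$ have the same set of variables.

To see that $\Sigma\models x\subseteq y$, we show that every assignment $s$ has $s(w)=s(x)$ for some $w\in W$. If $s(x)$ has a repeated entry, a transposition of $x$ works. Otherwise $s(x)$ lists all of $M$. If $s(z_j)=s(x_1)$ and no sequence of level $j$ works, then $s(z_{j+1})\neq s(x_i)$ for all $i\geq2$, so $s(z_{j+1})=s(x_1)$. Hence either some level works, or $x[1\mapsto z_{k+1}]$ does.

\medskip\noindent\emph{Claim 1. No $\Sigma'\subseteq\Sigma$ with $|\Sigma'|\leq k$ entails $x\subseteq y$.}

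Some level $j$ is absent from $\Sigma'$. Let $a$ list $M$. Give $x$ the value $a$, and give $z_l$ the value $a_1$ for $l\leq j$ and $a_2$ for $l>j$. Let $y$ take all values other than $a$. A sequence of level below $j$ has $a_1$ in some position $i\geq2$. A sequence of level above $j$ has $a_2$ in position $1$, and so does $x[1\mapsto z_{k+1}]$. The permutations of $x$ in $W$ also differ from $a$. So this team satisfies $\Sigma'$ but not $x\subseteq y$.

\medskip\noindent\emph{Claim 2. If $\Sigma'\subseteq\Sigma$, $|\Sigma'|\leq k$ and $\Sigma'\models u\subseteq v$, then a single atom of $\Sigma$ entails $u\subseteq v$.}

The team of all assignments satisfies $\Sigma'$. So $u_i=v_i$ whenever $v_i$ is a constant, and $u_i=u_j$ whenever $v_i=v_j$. Deleting these redundant positions, we may assume that $v$ consists of distinct variables. We may also assume that $u\neq v$. Every singleton team that gives all variables the same value satisfies $\Sigma'$, so $u$ has no constants.

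Choose $s$ with $s(u)\neq s(v)$. If $v$ had a variable outside $y$, then the team $\{s'\mid s'(v)\neq s(u)\}$ would give $y$ every value and thus satisfy $\Sigma'$. But this team contains $s$ and so refutes $u\subseteq v$. Hence $v=y_{i_1}\dots y_{i_r}$ with distinct indices and $r\geq1$. Write $\hat w=w_{i_1}\dots w_{i_r}$, and let $W'$ consist of $y$ and the left-hand sides in $\Sigma'$. We show:
\begin{quote}
$(*)$\quad For every assignment $s$ such that $s(u)$ omits some value, there is $w\in W'$ with $V(\hat w)\subseteq V(u)$ and $s(\hat w)=s(u)$.
\end{quote}
Let $c=s(u)$ omit $e$. We may assume that $s$ has the value $e$ on all variables outside $u$. Put
\[T=\{s'\mid s'(\hat w)\neq c\text{ for all }w\in W'\}.\]
For $s'\in T$ and $w\subseteq y\in\Sigma'$, the assignment that gives $y$ the value $s'(w)$ and all other variables the value $e$ is in $T$. So $T\models\Sigma'$. As $c\notin T[v]$, we get $s\notin T$. Thus $s(\hat w)=c$ for some $w\in W'$, and $V(\hat w)\subseteq V(u)$ because $c$ omits $e$. This proves $(*)$.

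Apply $(*)$ to an assignment that gives all variables the same value. Since each $\hat w$ consists of $r$ distinct variables, $u$ is a permutation of some $\hat w$. If $r<d$, apply $(*)$ again with $s$ injective on $V(u)$. This gives $u=\hat w$ for some $w\in W'$, and $w\neq y$ because $u\neq v$. Then $w\subseteq y$ entails $u\subseteq v$.

Let $r=d$. Permuting both sides, we may assume that $v=y$, so that $u$ is a permutation of some $w\in W'$. If $u\in W$, we are done, so suppose that $u\notin W$. By Claim~1, $u\neq x$, so $u$ is not a permutation of $x$. Hence $w$ is the only member of $W'$ with $V(w)=V(u)$, and $w\neq u$. We derive a contradiction.

If $d\geq3$, take $i$ with $u_i\neq w_i$. Give $u_i$ the value $1$ and all other variables the value $0$. This assignment violates $(*)$. If $d=2$ and $w=y$, consider the team in which $y$ takes the values $00$ and $01$ and all other variables are $0$. It satisfies $\Sigma$ but not $y_2y_1\subseteq y_1y_2$. Finally, let $d=2$ and $w\in W$. Then $W$ is the edge set of the directed cycle $x_1,z_1,\dots,z_{k+1},x_2,x_1$, and $u$ is a reversed edge. Some rotation of the cycle maps $u$ to $x$. It maps $\Sigma'$ to a subset of $\Sigma$ of the same size, contradicting Claim~1. This proves Claim~2.

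\medskip
Let $\Gamma$ be the set of atoms that are entailed by some single member of $\Sigma$. It contains $\Sigma$. By Claim~2, it is closed under every sound inference with at most $k$ premises. By Claim~1, it does not contain $x\subseteq y$.
\qed\end{proof}

\section{Inclusion with conditional terms}\label{sec:ext}

Theorem~\ref{thm:kary} reflects a lack of atoms in which to record intermediate results. We now show that a case distinction inside terms removes the obstacle.

Let $C=M$. \emph{Extended terms} are built from terms by the operation $\ite{\theta}{t}{t'}$, where the \emph{condition} $\theta$ is a Boolean combination of equations between extended terms. Its value under $s$ is $s(t)$ if $s$ satisfies $\theta$, and $s(t')$ otherwise. For $d=2$, extended terms define the same functions as propositional formulas. We apply the operation entrywise to sequences of equal length, and write $u=c$ for $\bigwedge_iu_i=c_i$. \emph{Extended atoms} have extended terms as entries and the same semantics as before. Two sequences are \emph{equivalent} if they have the same value under every assignment.

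\begin{definition}
The rules for extended atoms are $I1$ and the following, where $a$ and $c$ are sequences of constants.
\begin{enumerate}[align=left]
\item[$(E1)$] If $u\subseteq y$, then $v\subseteq y$, provided that $u$ and $v$ are equivalent.
\item[$(E2)$] If $u\subseteq y$ and $v\subseteq y$, then $\ite{\theta}{u}{v}\subseteq y$.
\item[$(E3)$] If $u\subseteq v$ and $\ite{v=c}{a}{y}\subseteq y$, then $\ite{u=c}{a}{y}\subseteq y$.
\end{enumerate}
\end{definition}

The side condition of $E1$ is a matter of classical logic and does not involve the assumptions. The rules $E1$ and $E2$ are clearly sound. For $E3$, observe that $T\models\ite{\theta}{a}{y}\subseteq y$ iff $a\in T[y]$ or $\theta$ is false throughout $T$. If $T\models u\subseteq v$ and $v=c$ is false throughout $T$, then so is $u=c$.

\begin{theorem}[Completeness]\label{thm:ext}
Let $\Sigma\cup\{x\subseteq y\}$ be a set of extended atoms. If $\Sigma\models x\subseteq y$, then $x\subseteq y$ is derivable from $\Sigma$ by $I1$ and $E1$--$E3$.
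\end{theorem}
\begin{proof}
Fix $a\in M^{|x|}$, and let $J$ be the set of conditions $\theta$ for which $\ite{\theta}{a}{y}\subseteq y$ is derivable. The condition $y=a$ is in $J$ by $I1$ and $E1$. Suppose that $\theta_1,\theta_2\in J$ and that $\theta$ implies $\theta_1\vee\theta_2$. Put $u=\ite{\theta_1}{a}{y}$ and $v=\ite{\theta_2}{a}{y}$. By $I1$ and two applications of $E2$, we derive
\[\ite{\theta}{\ite{\theta_1}{u}{v}}{y}\subseteq y.\]
The left-hand side is equivalent to $\ite{\theta}{a}{y}$, so $\theta\in J$ by $E1$.

Let $T$ consist of the assignments that falsify every member of $J$. If $\theta$ is false throughout $T$, then by propositional compactness it implies a finite disjunction of members of $J$, and so $\theta\in J$. Therefore, for all $v$ and $c$,
\[c\notin T[v]\quad\text{iff}\quad (v=c)\in J.\]
By $E3$, it follows that $T\models\Sigma$, and hence $T\models x\subseteq y$. As $a\notin T[y]$, we get $a\notin T[x]$. Thus $\ite{x=a}{a}{y}\subseteq y$ is derivable.

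This holds for every $a$. List $M^{|x|}$ as $a^1,\dots,a^r$, and put
\[w^0=y,\qquad w^j=\ite{x=a^j}{\ite{x=a^j}{a^j}{y}}{w^{j-1}}.\]
By $I1$ and $E2$, each $w^j\subseteq y$ is derivable. The sequence $w^r$ is equivalent to $x$, so $E1$ finishes the derivation.
\qed\end{proof}

In the modal setting \cite{ahy}, the entries of an atom are classical modal formulas, a team is a set of worlds of a Kripke model, and $T[x]$ is the set of tuples of truth values of $x$ at these worlds. Conditions are now modal formulas, and $\ite{\theta}{\alpha}{\beta}$ abbreviates $(\theta\wedge\alpha)\vee(\neg\theta\wedge\beta)$. We read $v=c$ as the conjunction of the $v_i$ with $c_i=1$ and the $\neg v_i$ with $c_i=0$.

\begin{corollary}
The rules $I1$ and $E1$--$E3$, with equivalence taken in the modal logic $\mathrm K$, are sound and complete for atoms with modal formulas as entries. For finite sets of such atoms, and for finite sets of extended atoms over $M$, the implication problem is EXPTIME-complete.
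\end{corollary}
\begin{proof}
Soundness is as before. For completeness, use the worlds of the canonical model of $\mathrm K$ in place of assignments in the proof of Theorem~\ref{thm:ext}. The compactness step holds because every finitely satisfiable set of formulas is true at one of these worlds.

Hardness follows from Theorem~\ref{thm:cx}, and the exponential time algorithm in its proof applies to extended atoms without change. In the modal case, first list the satisfiable combinations of truth values of the entries occurring in the input. This takes exponential time, since satisfiability in $\mathrm K$ is in PSPACE \cite{ladner}. Every set of these combinations is realized by a team in the canonical model, so the algorithm can be run on them in place of assignments.
\qed\end{proof}

\section{Conclusion and future work}\label{sec:conc}

For inclusion atoms over $d\geq2$ values, with constants $C$ and conclusions of arity at most $n$, we have obtained the following.
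\begin{enumerate}[label=$\bullet$]
\item The basic rules are complete exactly when $n+\max(1,|C|)\leq d$, and some $k$-ary system is complete exactly when $n<d$.
\item All valid entailments can be derived by natural deduction with constants for all values, and also by four rules with at most two premises if conditional terms are allowed.
\item Implication is in P for $n<\max(d,3)$ and EXPTIME-complete otherwise. If the assumptions obey the same arity bound, each case is in P or co-NP-complete.
\end{enumerate}

For $n<d$, our system has rules with up to $d^n$ premises, and we have not determined the least number that suffices. It is also natural to ask for the corresponding thresholds when different variables have different finite domains, and when inclusion atoms are combined with exclusion or anonymity atoms.

\end{document}
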